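# A Short Proof of Rawlsian Fairness for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that learns whom to select can be required never to favor a worse candidate over a better one, even while it is still learning. Joseph, Kearns, Morgenstern, Neel and Roth showed that their algorithm RidgeFair meets this requirement in linear contextual bandits with regret $\tilde O(d\sqrt{k^3T})$. We give a short, self-contained proof. One potential function per group controls both the estimation error and the regret, and a single maximal inequality yields both guarantees. The proof covers adaptive adversarial contexts and sub-Gaussian noise, holds for all horizons at once, and saves a logarithmic factor. We also correct the setting of the algorithm's confidence parameter and show that a correction is necessary.

## 1 Introduction

Consider a lender who sees one applicant from each of $k$ groups every day, grants one loan, and learns only how that loan performs. To improve, the lender must experiment, and an experiment may put a weaker applicant ahead of a stronger one. Joseph et al. [7], building on [9] and on Rawls' idea of fair equality of opportunity, forbid this: with high probability, a weaker applicant must never have the better chance of a loan. Their algorithm RidgeFair forms a confidence interval for each applicant and holds a lottery among the *active* applicants, those connected to the top by a chain of overlapping intervals. Their main theorem [7, Theorem 2] says that, when quality is linear in $d$ features, RidgeFair is fair and has regret $\tilde O(d\sqrt{k^3T})$ after $T$ days.

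The difficulty is that the lender pays for its uncertainty about every active applicant, but learns only from the winner. The proof in [7] has five steps:

- (a) a self-normalized concentration inequality, imported from Abbasi-Yadkori et al. [1];
- (b) a split of the estimation error into bias and noise;
- (c) the elliptical potential lemma, also imported from [1], which bounds the widths of the selected intervals;
- (d) tail bounds on all waiting times between selections, to pass from selected to active intervals;
- (e) a maximization over the number of selections from each group.

Step (d) is delicate. As written, it treats a group's width as constant between selections, although the width changes with the applicant.

The later version [8] also relies on [1] and compares active widths with selected widths. The standard way to make such a comparison is to apply a second martingale concentration inequality and then the elliptical potential lemma (see [2], or recently [10]). Recent work on fair bandits treats stochastic contexts under a margin condition [14] or a different fairness constraint [13], and does not reprove this theorem.

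Our proof never sums the selected widths, so it needs no such comparison. Let $V$ be a group's design matrix, $Q$ its squared estimation error in the norm of $V$, and $W$ its total uncertainty over all rounds in which it was active. We show that

$$\Phi=\frac{e^{Q/2}+e^{W/(4k)}}{\sqrt{\det V}}$$

does not increase in expectation. The denominator is at most $(1+t)^{d/2}$ after $t$ rounds, so both exponents stay small. Small $Q$ gives fairness, and small $W$ then gives low regret. Steps (b), (d) and (e) disappear. All that remains of the two imported results is one Gaussian integral and the determinant of a rank-one update, and we write both out.

The ingredients have earlier sources. The first summand of $\Phi$ is the method of mixtures [4, 1], as presented in [11, Chapter 20], and Flynn et al. [5] also use mixtures without separating bias from noise. The rank-one identity underlies the elliptical potential lemma [3, 1]. Offsetting an expected decrease by an exponential factor is a classical martingale device [6]. The deduction of fairness from valid chained intervals is from [9, 7]. Our contribution is to charge the active rounds directly to the determinant that already normalizes the mixture, so that one event gives the whole theorem.

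## 2 Definitions: Regret and Fairness

We work under the hypotheses of [7, Theorem 2]. Each group $i\in\{1,\dots,k\}$ has an unknown vector $\beta_i\in\mathbb R^d$ with $\|\beta_i\|\le1$. In round $t=1,2,\dots$, an adversary who knows the past presents contexts $x_{t,1},\dots,x_{t,k}$ of Euclidean norm at most 1. Applicant $i$ has *quality* $\mu_{t,i}=\beta_i\cdot x_{t,i}$. The algorithm draws $i_t$ from a distribution $\pi_t$ and observes $y_t=\mu_{t,i_t}+\eta_t$.

The noise is 1-sub-Gaussian. That is, given the past, the current contexts and $i_t$, the mean of $e^{a\eta_t-a^2/2}$ is at most 1 for every real $a$. We write $\mathbb E_t$ for expectation given the rounds before $t$ and the contexts of round $t$. The *regret* is

$$R(T)=\sum_{t\le T}\Big(\max_i\mu_{t,i}-\mu_{t,i_t}\Big).$$

**Definition 1** (Fairness [7]). *Round $t$ is **fair** if $\mu_{t,i}>\mu_{t,j}$ implies $\pi_t(i)\ge\pi_t(j)$ for all $i,j$. An algorithm is **$\delta$-fair** if, with probability at least $1-\delta$, all its rounds are fair.*

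## 3 Proving Fairness and No Regret Together

We first recall the algorithm and state its guarantee. We then introduce the potential and give the proof.

### 3.1 RidgeFair

After $t\ge0$ rounds, the design matrix and ridge estimate of group $i$ are

$$V_{t,i}=I+\sum_{u\le t:\ i_u=i}x_{u,i}x_{u,i}^\top,\qquad \hat\beta_{t,i}=V_{t,i}^{-1}\sum_{u\le t:\ i_u=i}y_ux_{u,i}.$$

Figure 1 gives the algorithm of [7] with regularization $\lambda=1$, as in their theorem. We call its confidence input $\gamma$, to distinguish it from the failure probability $\delta$.

> **procedure** RidgeFair($\gamma$)
>
> In each round $t\ge1$:
>
> 1. Set $\rho_t=1+\sqrt{d\ln((1+t)/\gamma)}$ and, for each $i$, $s_{t,i}=x_{t,i}^\top V_{t-1,i}^{-1}x_{t,i}$.
> 2. Give applicant $i$ the closed interval with center $\hat\beta_{t-1,i}\cdot x_{t,i}$ and radius $\rho_t\sqrt{s_{t,i}}$.
> 3. Let $J_t$ be the highest connected component of the union of these intervals.
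> 4. Let $S_t$, the *active set*, consist of the applicants whose intervals lie in $J_t$.
> 5. Draw $i_t$ uniformly from $S_t$.

*Figure 1: RidgeFair. In the language of [7], $S_t$ is the set of applicants chained to the highest upper confidence bound.*

**Theorem 1.** *Let $0<\gamma<1$. With probability at least $1-k\gamma^{d/2}$, every round of* RidgeFair($\gamma$) *is fair and*

$$R(T)\le\rho_T^2\sqrt{8k^3T}\qquad\text{for all }T\ge1.$$

*In particular, for $0<\delta<1$ and $\gamma=(\delta/k)^{2/d}$, the algorithm is $\delta$-fair, and with probability at least $1-\delta$, for all $T$,*

$$R(T)=O\Big(\sqrt{k^3T}\,\big(d\ln(1+T)+\ln(k/\delta)\big)\Big).$$

**Remark (the rate).** This is the bound $\tilde O\big(d\sqrt{k^3T\ln(1/\delta)}\big)$ of [7], whose $\tilde O$ suppresses logarithms of $T$ and $1/\delta$. The term $\ln k$ is harmless, since for $k>T$ the trivial bound $R(T)\le2T$ suffices. The explicit bound in [7] grows in $T$ as $\sqrt T\ln^2T$, and ours as $\sqrt T\ln T$. As in [7], taking $\delta\le T^{-1/2}$ also bounds the expected regret, because failure then contributes at most $2\sqrt T$.

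**Remark (the input).** In [7] the input is $\gamma=\delta$, and a concentration bound is applied to each group without a union bound over groups. With that union bound, their failure probability becomes $k\gamma$. Ours is no larger for $d\ge2$, and it permits $\gamma=\delta$ whenever $k\le\delta^{1-d/2}$. Some adjustment of the input is unavoidable: the supplement shows that RidgeFair($\delta$) is not always $\delta$-fair.

### 3.2 The Potential

Fix a group $i$ and omit its subscript. For $t\ge0$, define

$$Q_t=(\hat\beta_t-\beta)^\top V_t(\hat\beta_t-\beta),\qquad W_t=\sum_{u\le t:\ i\in S_u}s_u,\qquad \Phi_t=\frac{e^{Q_t/2}+e^{W_t/(4k)}}{\sqrt{\det V_t}}.$$

**Lemma 2.** *For every $t\ge1$, $\mathbb E_t[\Phi_t]\le\Phi_{t-1}$.*

*Proof.* We check each summand.

For the first, let $z_t=V_t(\hat\beta_t-\beta)=-\beta+\sum_{u\le t:\ i_u=i}\eta_ux_u$. Then $Q_t=z_t^\top V_t^{-1}z_t$, and completing the square gives

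$$\frac{e^{Q_t/2}}{\sqrt{\det V_t}}=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(\theta\cdot z_t-\tfrac12\theta^\top V_t\theta\Big)\,d\theta .$$

If $i_t\ne i$, round $t$ leaves the integrand unchanged. If $i_t=i$, it multiplies the integrand by $e^{a\eta_t-a^2/2}$ with $a=\theta\cdot x_t$, a factor of conditional mean at most 1. The integrand is nonnegative, so we may exchange expectation and integration. Hence the first summand does not increase in expectation.

The second summand changes only if $i\in S_t$. In that case its numerator is multiplied by $e^{s_t/(4k)}$. With probability at least $1/k$ the group is also selected, and the determinant is multiplied by

$$\det(I+V_{t-1}^{-1}x_tx_t^\top)=1+s_t.$$

Since $V_{t-1}\succeq I$, we have $0\le s_t\le1$. On this range $(1+s)^{-1/2}\le1-s/4$, as the left side is convex and the inequality holds at both endpoints. The expected multiplier of the summand is therefore at most

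$$e^{s_t/(4k)}\Big(1-\frac{s_t}{4k}\Big)\le1.\qquad\square$$

*Proof of Theorem 1.* For each group, $\Phi_0=e^{\|\beta\|^2/2}+1<e$. Let $\tau$ be the first time that $\Phi_t\ge e\gamma^{-d/2}$. By Lemma 2, for every $n$,

$$e\gamma^{-d/2}\,\mathbb P(\tau\le n)\le\mathbb E\big[\Phi_{\min(\tau,n)}\big]\le\Phi_0<e.$$

(This is Ville's maximal inequality [12].) So with probability at least $1-k\gamma^{d/2}$, all $k$ potentials stay below $e\gamma^{-d/2}$ forever. The rest of the proof is deterministic on this event.

The eigenvalues of $V_{t,i}$ are at most $1+t$, so $\det V_{t,i}\le(1+t)^d$. Taking the logarithm of each summand of the potential gives

$$\max\Big\{Q_{t,i},\ \frac{W_{t,i}}{2k}\Big\}\le2+d\ln\frac{1+t}{\gamma}\qquad(t\ge0).$$

The right side increases with $t$, and for $t\ge1$ it is at most $\rho_t^2$ because $2\sqrt{\ln2}>1$. Thus, for all $i$ and all $t\ge1$,

$$Q_{t-1,i}\le\rho_t^2\qquad\text{and}\qquad W_{t,i}\le2k\rho_t^2.\tag{1}$$

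*Fairness.* By Cauchy–Schwarz and (1),

$$|\hat\beta_{t-1,i}\cdot x_{t,i}-\mu_{t,i}|\le\sqrt{Q_{t-1,i}\,s_{t,i}}\le\rho_t\sqrt{s_{t,i}},$$

so every quality lies in its interval. Active applicants therefore have qualities in $J_t$, and all others have qualities below $J_t$. The former share one selection probability and the latter have probability zero, so the round is fair.

*Regret.* The best quality and the selected quality both lie in $J_t$, whose length is at most the total length of the active intervals. By Cauchy–Schwarz and (1),

$$R(T)\le2\rho_T\sum_{i=1}^k\ \sum_{t\le T:\ i\in S_t}\sqrt{s_{t,i}}\le2\rho_T\sum_{i=1}^k\sqrt{T\,W_{T,i}}\le\rho_T^2\sqrt{8k^3T}.$$

Finally, $\gamma=(\delta/k)^{2/d}$ gives $k\gamma^{d/2}=\delta$ and $\rho_T^2\le2+2d\ln(1+T)+4\ln(k/\delta)$. $\square$

**Remark.** The proof bounds the loss of even the worst active applicant in each round. It therefore also covers the regret of [7, Section 2], in which the selected quality is replaced by its average under $\pi_t$.

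## 4 Supplement

### 4.1 Why the Confidence Input Must Be Adjusted

This section is not used in the proof of Theorem 1. It shows that the choice $\gamma=\delta$ can fail, and that no choice depending only on $\delta$ and $d$ works in general.

**Proposition 3.** *Let $d=1$.*

*(i) There is an instance with two groups, constant contexts and standard Gaussian noise on which* RidgeFair($\gamma$) *has an unfair round with probability at least $\gamma^{3/4+o(1)}$ as $\gamma\to0$.*

*(ii) For each fixed $\gamma$, there are instances with $k\to\infty$ on which the probability of an unfair round tends to 1.*

*Proof.* (i) Take $\beta_1=-1$, $\beta_2=0$, $x_{t,1}=1$ and $x_{t,2}=0$. Applicant 2 is always better, and always has the interval $\{0\}$. Applicant 1 is active whenever its estimate is nonnegative.

Put $b=\sqrt3\,\rho_3/2$. The probability that group 1 is selected in rounds 1 and 2, with both rewards above $b$, is at least

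$$\tfrac14\,\mathbb P\big(N(0,1)>1+b\big)^2=e^{-(1+o(1))b^2}=\gamma^{3/4+o(1)}.$$

On this event, its lower endpoint in round 3 is $(y_1+y_2)/3-\rho_3/\sqrt3>0$. The worse applicant is then selected with certainty.

(ii) Let $k=m2^m$, $T=2mk$, and $\beta_i=-1/10$ for all $i$. For each group, draw independent uniform signs to serve as the noise at its successive selections. Call a group *live* if every sign it has used so far is $+1$.

The adversary gives context 1 to live groups and context 0 to the rest, with one exception. The first time some live group's interval would lie strictly above 0, it gives context 1 to that group alone. This exceptional round is unfair.

Live groups have nonnegative estimates, so before the exceptional round all intervals contain 0 and all groups are active. Until then, we may take the selections to follow a sequence $j_1,j_2,\dots$ of independent uniform indices, independent of the signs.

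With probability at least $1-(1-2^{-m})^k\ge1-e^{-m}$, some group's first $m$ signs are all $+1$. The number of occurrences of the first such group among $j_1,\dots,j_T$ has mean $2m$ and variance at most $2m$. By Chebyshev's inequality, it is at least $m$ with probability at least $1-2/m$.

Suppose both events hold and the exceptional round has not occurred by this group's $m$-th selection. In the next round, its lower endpoint is at least

$$\frac{0.9\,m}{m+1}-\frac{\rho_{T+1}}{\sqrt{m+1}}.$$

As $m\to\infty$, this tends to $0.9-\sqrt{\ln2}>0$. So for large $m$, the exceptional round occurs with probability at least $1-e^{-m}-2/m$. $\square$
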